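# Regressions with Elliptically Contoured Predictors and Inverse Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction uses ellipticity in two ways. Moment-based methods assume it of the predictor vector $X\in\mathbb R^p$, while Bura and Forzani (2015) assume it of the inverse predictors $X|Y$, with a common scatter matrix. We ask whether the two assumptions together force $X$ and $\mu_Y=E(X|Y)$ to be jointly elliptical. Suppose both hold, $X$ has a density and finite variance, and $\operatorname{var}(\mu_Y)$ has rank $d$, $1\le d<p$. We prove that (a) $E(\mu_Y|X)$ is linear and $\operatorname{var}(\mu_Y|X)$ depends only on the Mahalanobis distance of $X$; (b) joint ellipticity is forced if $\int_1^\infty r^{-2}\log P(\|X\|>r)\,dr=-\infty$; (c) if the integral converges and $X$ is a marginal of an elliptical law in $d+1$ more dimensions, as for the multivariate $t$, joint ellipticity is not forced and $Y$ can be discrete; (d) for $p\ge10$, with no further tail condition, all standardized linear combinations of $X$ and $\mu_Y$ are within Kolmogorov distance $C\sqrt{(1-\theta_d)/p}$ of a single law. Here $C$ is an absolute constant and $\theta_d$ is the smallest positive eigenvalue of sliced inverse regression. The order of this bound is attained.

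## 1 Introduction

A reduction $T(X)$ is sufficient for the regression of $Y$ on $X\in\mathbb R^p$ if $Y$ and $X$ are independent given $T(X)$ (Cook 2007). Since Li (1991) proposed sliced inverse regression (SIR), such reductions have mostly been sought through the law of $X|Y$. SIR and its relatives leave that law unspecified and restrict the marginal law of $X$. Their linearity condition holds in all directions exactly when $X$ is elliptically contoured (Eaton 1986).

Model-based methods restrict $X|Y$ instead. Cook and Forzani (2008) took it to be normal. Bura and Forzani (2015) took it to be elliptically contoured, $EC_p(\mu_Y,\Delta,g_Y)$, with center and generator depending on $Y$, and obtained the sufficient reduction
$$T(X)=\big(\alpha^T(X-\mu),\ Q(X)\big),\qquad Q(X)=(X-\mu)^T\Sigma^{-1}(X-\mu).\tag{1}$$
Here $\mu=E(X)$, $\Sigma=\operatorname{var}(X)$, and the $d$ columns of $\alpha$ span $\Sigma^{-1}\operatorname{span}(\mu_Y-\mu)$. In their Section 5 they separate two cases. If $(X,Y)$ is jointly elliptical, the linear part of (1) governs the forward mean and $Q$ governs the forward variance. If only $X|Y$ is elliptical, there is no such division of roles.

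Between these cases lies the one in which both approaches apply: $X$ and $X|Y$ are both elliptical. Joint ellipticity implies this (Kelker 1970; Cambanis et al. 1981). We study the converse, which to our knowledge has not been considered. The response can be relabeled at will, so the question is whether $(X,\mu_Y)$ must be elliptical.

The closest earlier work concerns restricted forms of the Cramér–Wold theorem. Under Carleman's moment condition, a law is determined by its projections on any set of directions not contained in a projective hypersurface (Cuesta-Albertos et al. 2007). Bélisle et al. (1997) constructed pairs of laws showing that this moment condition cannot be relaxed. Finitely many projections suffice when both laws are already known to be elliptical (Fraiman et al. 2023).

We reduce our question to one about a cone of projections. Our sufficient tail condition then follows from a theorem of Levinson. The two main results go beyond this uniqueness theory. Theorem 3 gives a counterexample for each *prescribed* law of $X$ that violates the condition and extends to $d+1$ more dimensions. Theorem 4 finds, up to a constant, how far from elliptical the joint law can be when uniqueness fails.

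After an example, we derive the forward moments in Section 2. Conditions for joint ellipticity are given in Section 3, and the tail condition is shown to be necessary in Section 4. The distance from joint ellipticity is treated in Section 5, and Section 6 concludes.

### 1.1 Example: An integer-valued response

On $\mathbb R^N$ consider the spherical probability density
$$f_N(z)=g_N(\|z\|^2)=c_N\,\frac{J_{N/2+1}(\|z\|)^2}{\|z\|^{N+2}},\tag{2}$$
where $J$ is the Bessel function. It is a multiple of the squared Fourier transform of $u(x)=(1-\|x\|^2)_+$. Hence its characteristic function vanishes for $\|x\|\ge2$. Also $f_N(z)=O(\|z\|^{-N-3})$, and by Plancherel's theorem each coordinate has variance $N^{-1}\int\|\nabla u\|^2/\int u^2=(N+4)/2$.

**Proposition 1** *Let $\beta\in\mathbb R^p$ with $0<\|\beta\|^2<\pi^2-1$. Then $g_{p+1}(y^2+\|x-\beta y\|^2)$, for $x\in\mathbb R^p$ and $y\in\mathbb Z$, is the joint density of a pair $(X,Y)$ such that $X|Y$ is spherical about $\beta Y$ and $X$ is elliptically contoured.*

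**Proof of Proposition 1:** With $\lambda=1+\|\beta\|^2$,
$$y^2+\|x-\beta y\|^2=\lambda(y-\beta^Tx/\lambda)^2+x^T(I+\beta\beta^T)^{-1}x .$$
For fixed $x$, the proposed density is thus $f_{p+1}$ along a line traversed at speed $\sqrt\lambda$. Its frequencies in $y$ are at most $2\sqrt\lambda<2\pi$. By Poisson summation, its sum over $y\in\mathbb Z$ equals its integral over $y\in\mathbb R$. That integral is a probability density in $x$ and depends only on $x^T(I+\beta\beta^T)^{-1}x$. The form of $X|Y$ is immediate. ∎

The argument adapts the classical construction of a lattice law and a continuous law whose characteristic functions agree near zero (Feller 1971, Sections XV.2 and XIX.5). We will see that a discrete response is also possible for multivariate $t$ predictors, but not for normal ones.

## 2 Forward Moments when $X$ and $X|Y$ are Elliptically Contoured

We call a regression *doubly elliptical of dimension $d$* if the following hold.

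(i) $X$ has mean $\mu$, covariance $\Sigma>0$ and a density $|\Sigma|^{-1/2}h(Q(x))$.

(ii) For some $\Delta>0$, the vector $\Delta^{-1/2}(X-\mu_Y)$ is spherically distributed given $Y$.

(iii) $\Gamma=\operatorname{var}(\mu_Y)$ has rank $d$, with $1\le d<p$.

We do not require conditional densities in (ii), but all our counterexamples have them. The restriction $d<p$ is needed, since every continuous density is a countable mixture of uniform laws on balls.

By (ii), $\operatorname{var}(X|Y)=c_Y\Delta$. We scale $\Delta$ so that $E(c_Y)=1$, which gives $\Sigma=\Delta+\Gamma$. The positive eigenvalues $1>\theta_1\ge\dots\ge\theta_d$ of $\Sigma^{-1}\Gamma$ are the population eigenvalues of SIR. Put
$$Z=\Sigma^{-1/2}(X-\mu),\qquad E(e^{ix^TZ})=\psi(\|x\|^2).$$

In the proofs we change coordinates so that $\mu=0$, $\Delta=I_p$ and $\Gamma=\operatorname{diag}(\Omega,0)$, where $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$ and $1+\omega_i=(1-\theta_i)^{-1}$. Then
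$$X=\mu_Y+U,\qquad \mu_Y=(\Omega^{1/2}W,\,0).\tag{3}$$
Here $W\in\mathbb R^d$ is a function of $Y$, $U$ is spherical given $Y$, and $(W,U)$ has identity covariance. Joint ellipticity of $(X,\mu_Y)$ means that $(W,U)$ is spherical in $\mathbb R^{d+p}$.

Two elementary facts will be used. Since $\mu_Y+U$ and $\mu_Y-U$ have the same law,
$$P(\|\mu_Y\|>r)\le2P(\|X\|>r).\tag{4}$$
Also, $m$ coordinates of a uniform point on the sphere of radius $s$ in $\mathbb R^{m+l}$ have density
$$c_{m,l}\,s^{-m}\big(1-\|z\|^2/s^2\big)^{l/2-1},\qquad\|z\|<s.\tag{5}$$
Marginals of spherical laws with no atom at zero are mixtures of (5) (Eaton 1981). When $l\ge2$ their densities are nonincreasing in $\|z\|$.

**Lemma 1** *In a doubly elliptical regression,*
$$E\big(e^{i(t^TW+\zeta^TU)}\big)=\psi(\|t\|^2+\|\zeta\|^2)\quad\text{on}\quad\mathcal C=\{(t,\zeta):\|\Omega^{-1/2}t\|\le\|\zeta\|\}.\tag{6}$$
*Conversely, suppose $U$ is spherical given $W$ and (6) holds, where $\psi(\|x\|^2)$ is the characteristic function of a density on $\mathbb R^p$ with identity covariance. Then $Y=W$ and $X$ in (3) form a doubly elliptical regression with this $\psi$ and $\Omega$.*

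**Proof of Lemma 1:** Let $(t,\zeta)\in\mathcal C$. Since $d<p$, there is an $\eta\in\mathbb R^{p-d}$ such that $x=(\Omega^{-1/2}t,\eta)$ has length $\|\zeta\|$. Given $Y$, the variables $\zeta^TU$ and $x^TU$ have the same law. So $t^TW+\zeta^TU$ has the law of $x^TX$, whose variance is $\|t\|^2+\|\zeta\|^2$. This gives (6).

Conversely, for $x=(\xi,\eta)$ we have $(\Omega^{1/2}\xi,x)\in\mathcal C$, so $E(e^{ix^TX})=\psi(\xi^T\Omega\xi+\|x\|^2)$. Taking $t=0$ in (6) gives $\operatorname{var}(U)=I_p$, and therefore $\operatorname{var}(\mu_Y)=\operatorname{diag}(\Omega,0)$. ∎

A cone of this kind also arises in recovering a function from spherical averages centered on a hyperplane (Andersson 1988). Our first theorem shows that the two parts of (1) always divide their roles as they do under joint ellipticity.

**Theorem 1** *In a doubly elliptical regression,*
$$E(\mu_Y|X)=\mu+\Gamma\Sigma^{-1}(X-\mu),\qquad
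\operatorname{var}(\mu_Y|X)=\frac{\int_{Q(X)}^\infty h(s)\,ds}{2h(Q(X))}\,(\Gamma-\Gamma\Sigma^{-1}\Gamma).$$
*More generally, let $R=\mu_Y-\mu-\Gamma\Sigma^{-1}(X-\mu)$, let $b\in\mathbb R^p$, and suppose $E\|X\|^j<\infty$. Then $E\{(b^TR)^j|X\}$ is zero for odd $j$. For even $j$ it equals $\operatorname{var}(b^TR)^{j/2}v_j(Q(X))$, where $v_j$ depends only on the law of $X$.*

**Proof of Theorem 1:** The vector $R$ is uncorrelated with $X$ and has covariance $\Gamma-\Gamma\Sigma^{-1}\Gamma$. Put $\sigma^2=\operatorname{var}(b^TR)$, and let $x=(\xi,\eta)$ with $\eta\ne0$. The coefficients of $x^TX$ as a combination of $(W,U)$ lie in the interior of $\mathcal C$. Hence, for small $s$,
$$E\big(e^{isb^TR+ix^TX}\big)=\psi(s^2\sigma^2+x^T\Sigma x).$$
By (4) we may differentiate $j$ times at $s=0$. We find that $E\{(b^TR)^je^{ix^TX}\}$ is zero for odd $j$, and for even $j$ equals
$$(-1)^{j/2}\frac{j!}{(j/2)!}\,\sigma^j\,\psi^{(j/2)}(x^T\Sigma x).$$
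Such $x$ are dense, so these values determine the finite measure $E\{(b^TR)^j;X\in\cdot\}$. It vanishes for odd $j$. For even $j$ it is $\sigma^j$ times an elliptically symmetric measure determined by the law of $X$. This proves the general assertion.

For $j=2$, put $H(s)=\frac12\int_s^\infty h$. Since $\nabla_zH(\|z\|^2)=-zh(\|z\|^2)$, the Fourier transform of $H(\|z\|^2)$ is $-2\psi'(\|x\|^2)$. Thus $v_2=H/h$. ∎

## 3 Conditions for Joint Ellipticity

Our tail condition is
$$\int_1^\infty\frac{\log P(\|X\|>r)}{r^2}\,dr=-\infty .\tag{7}$$
It is unaffected by affine changes of coordinates. It holds for bounded, normal, contaminated normal and Laplace predictors, and for tails $\exp(-r/\log r)$. It fails for the multivariate $t$ and for tails $\exp(-r/\log^2r)$.

We use *Levinson's theorem* (Koosis 1988, Chapter VII.A): a finite complex measure $\nu$ on $\mathbb R$ is zero if its Fourier transform vanishes on a nonempty open interval and $\int_1^\infty r^{-2}\log|\nu|((r,\infty))\,dr=-\infty$.

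**Theorem 2** *In a doubly elliptical regression, $(X,\mu_Y)$ is jointly elliptical under any one of the following conditions:*

*(a) $X$ satisfies (7);*

*(b) $E(e^{\epsilon\|\mu_Y\|})<\infty$ for some $\epsilon>0$;*

*(c) $X|Y$ is a normal scale mixture, that is, $X=\mu_Y+\sigma\Delta^{1/2}Z_0$ with $Z_0\sim N(0,I_p)$ independent of $(Y,\sigma)$;*

*(d) $c_Y$ is bounded.*

*If $c_Y$ is constant, then $(X,\mu_Y)$ is jointly normal.*

**Proof of Theorem 2:** Fix a unit vector $u\in\mathbb R^d$. Put $a=\|\Omega^{-1/2}u\|^{-1}$ and $\chi(s,z)=E(e^{isu^TW+izU_1})$. By Lemma 1,
$$\chi(s,z)=\psi(s^2+z^2),\qquad|s|\le a|z|.\tag{8}$$
Since $U$ is spherical given $Y$, it suffices to extend (8) to all $s$ and all $z>0$.

(a) Fix $z>0$. By (8), the Fourier transform of the measure
$$\nu(\cdot)=E(e^{izU_1};u^TW\in\cdot)-E(e^{izZ_2};Z_1\in\cdot)$$
vanishes on $(-az,az)$. By (4), $|\nu|((r,\infty))\le3P(\|X\|>cr)$ for some $c>0$. Levinson's theorem gives $\nu=0$.

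(b) The function $\chi(\cdot,z)$ is real analytic on $\mathbb R$. By (8), $\psi$ is real analytic on $(z^2,(1+a^2)z^2)$ for every $z>0$, hence on $(0,\infty)$. Both sides of (8) are therefore real analytic in $s\in\mathbb R$, and so they agree everywhere.

(c) Here $\chi(s,z)=E(e^{isu^TW-\sigma^2z^2/2})$ and $\psi(r)=E(e^{-\sigma^2r/2})$. For fixed $s$, both sides of (8) are real analytic in $z>0$ and agree for $z>|s|/a$. So they agree for all $z>0$.

(d) Let $m_{2j}=E(Z_1^{2j})$ and suppose it is finite, as it is for $j=1$. Differentiating (8) $2j$ times at $s=0$ shows that the measures $E\{(u^TW)^{2j};U_1\in\cdot\}$ and $E(Z_1^{2j};Z_2\in\cdot)$ coincide. Comparing their masses and second moments gives
$$E(u^TW)^{2j}=m_{2j},\qquad E\{(u^TW)^{2j}c_Y\}=E(Z_1^{2j}Z_2^2)=\frac{m_{2j+2}}{2j+1}.$$
The last identity follows from polar coordinates and holds in $[0,\infty]$. If $c_Y\le c$, induction gives $m_{2j+2}\le c(2j+1)m_{2j}$ for all $j\ge1$. Then $X$ is sub-Gaussian and (a) applies. If $c_Y\equiv1$, equality holds with $c=1$, so $Z_1$ is normal. ∎

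Under joint ellipticity $W$ has a density, by (5). A response with finitely many values satisfies (b), so we obtain the following.

**Corollary 1** *In a doubly elliptical regression the response cannot have finite range.*

Thus, in a classification problem with at most $p$ classes whose means are not all equal, (i) and (ii) are incompatible. Theorem 2 also shows that the marginal law of $X$ can limit the dimension of the linear part of (1).

**Corollary 2** *Let $X$ satisfy (i) and (7). Let $\Gamma\ge0$ have rank $d$, $1\le d<p$, with $\Sigma-\Gamma>0$. A doubly elliptical regression with this law of $X$ and $\operatorname{var}(\mu_Y)=\Gamma$ exists if and only if $Z$ is a marginal of a spherical law on $\mathbb R^{p+d}$. The law of $(X,\mu_Y)$ is then unique.*

**Proof of Corollary 2:** By Theorem 2, $(W,U)$ must have characteristic function $\psi(\|\cdot\|^2)$ on all of $\mathbb R^{d+p}$. Conversely, Lemma 1 applies to a spherical vector with this characteristic function. ∎

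By (5), an extension by three dimensions makes $h$ continuous on $(0,\infty)$, and an extension by four makes it convex. Hence $d\le2$ when $X$ is uniform on a solid ellipsoid, and $d\le3$ when $h(s)\propto\exp(-cs^\beta)$ with $\beta>1$, however large $p$ is.

## 4 The Tail Condition as a Characterization

**Theorem 3** *Let $X$ satisfy (i). Let $\Gamma\ge0$ have rank $d$, $1\le d<p$, with $\Sigma-\Gamma>0$. Suppose $Z$ is a marginal of a spherical law on $\mathbb R^{p+d+1}$, as it is whenever $X$ is a normal scale mixture. The following are equivalent:*

*(a) $X$ satisfies (7);*

*(b) $(X,\mu_Y)$ is jointly elliptical in every doubly elliptical regression with this law of $X$ and $\operatorname{var}(\mu_Y)=\Gamma$;*

*(c) no such regression has a response with countable range.*

The proof splits a spherical density into nonnegative pieces of bounded frequency, and samples each piece on its own lattice. Let $N=p+d$. We call a function $f$ on $\mathbb R^N$ *band-limited*, with bandwidth $B$, if it is continuous and radial, $|f(z)|\le C(1+\|z\|)^{-N-1}$, and $\hat f(x)=\int e^{ix^Tz}f(z)\,dz$ vanishes for $\|x\|\ge B$.

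**Lemma 2** *Let $f$ be band-limited with bandwidth $B$. Put $\ell_i=2\pi\sqrt{1-\theta_i}/B$, and let $\Lambda$ be any translate of $\ell_1\mathbb Z\times\dots\times\ell_d\mathbb Z$. Then the measure*
$$\nu_f=\ell_1\cdots\ell_d\sum_{w\in\Lambda}\delta_w\otimes f(w,u)\,du$$
*on $\mathbb R^d\times\mathbb R^p$ satisfies $\hat\nu_f=\hat f$ on $\mathcal C$.*

**Proof of Lemma 2:** Fix $(t,\zeta)\in\mathcal C$. The function $w\mapsto e^{it^Tw}\int e^{i\zeta^Tu}f(w,u)\,du$ is continuous, is $O(\|w\|^{-d-1})$, and has a compactly supported Fourier transform. For $w_0\in\Lambda$, Poisson summation gives
$$\hat\nu_f(t,\zeta)=\sum_\kappa e^{-i\kappa^Tw_0}\hat f(t+\kappa,\zeta),\qquad\kappa_i\in(2\pi/\ell_i)\mathbb Z.$$
On $\mathcal C$ we have $|t_i|\le\sqrt{\omega_i}\,\|\zeta\|$. If $\kappa_i\ne0$, it follows that
$$B\sqrt{1+\omega_i}\le|\kappa_i|\le|t_i+\kappa_i|+\sqrt{\omega_i}\,\|\zeta\|\le\sqrt{1+\omega_i}\,\|(t+\kappa,\zeta)\| .$$
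So only the term $\kappa=0$ remains. ∎

The next lemma is proved in Appendix A.1.

**Lemma 3** *Let $f:\mathbb R^N\to[0,\infty]$ be radial, integrable and lower semicontinuous. Suppose $f(z)\ge q(\|z\|)$, where $q:[0,\infty)\to(0,\infty)$ is nonincreasing and $\int_1^\infty r^{-2}\log q(r)\,dr>-\infty$. Then $f=\sum_{j\ge1}f^{(j)}$ almost everywhere, with each $f^{(j)}$ nonnegative and band-limited.*

**Proof of Theorem 3:** Theorem 2 shows that (a) implies (b). Under (b), $W$ has a density, which gives (c). It remains to construct a countably valued response when (7) fails.

Let $\rho$ be the length of the spherical vector in $\mathbb R^{N+1}$ that extends $Z$. Then $\rho\ge\|Z\|>0$ almost surely and $E(\rho^2)=N+1$. By (5), its marginal density on $\mathbb R^N$ is
$$f(z)=c\,E\big\{\rho^{-N}(1-\|z\|^2/\rho^2)^{-1/2};\ \rho>\|z\|\big\}.$$
This is lower semicontinuous by Fatou's lemma. With $r=\|z\|$, Jensen's inequality for the law of $\rho$ given $\rho>r$ yields
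$$f(z)\ge c\,E(\rho^{-N};\rho>r)\ge c\,(N+1)^{-N/2}\,P(\|Z\|>r)^{1+N/2}.$$
Since (7) fails, Lemma 3 applies.

Let $\nu=\sum_j\nu_{f^{(j)}}$, each term built on a lattice suited to its own bandwidth. This is a positive measure. By Lemma 2, $\hat\nu=\hat f=\psi(\|\cdot\|^2)$ on $\mathcal C$, and in particular $\nu$ has mass one. If $(W,U)\sim\nu$, then $W$ has countable range and $U$ has a radial density given $W$. The converse part of Lemma 1 completes the proof. ∎

By Theorem 1, these discrete regressions have the same mean and variance of $\mu_Y$ given $X$ as the jointly elliptical one. If all moments of $X$ are finite, as when $h(s)\propto\exp(-cs^\beta)$ with $0<\beta<1/2$, all the conditional moments agree.

The restriction on $d$ in Corollary 2 also depends on the tail condition.

**Proposition 2** *For every $1\le d<p$ there is a doubly elliptical regression of dimension $d$, with all moments of $X$ finite, in which $Z$ is not a marginal of any spherical law on $\mathbb R^{p+d}$.*

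**Proof of Proposition 2:** Let $K\not\equiv0$ be a nonnegative band-limited Schwartz function. In Lemma 2 take $\Lambda=\prod_i\ell_i(\mathbb Z+\frac12)$, and let $r_0>0$ be its distance from the origin. The function $f(z)=(\|z\|^2-r_0^2)K(z)$ has the same bandwidth as $K$ and is nonnegative on $\Lambda\times\mathbb R^p$. Since $K$ is radial and analytic, it vanishes only on a discrete set of radii. So $\nu_f$ is a nonzero positive measure with all moments finite, while $f<0$ almost everywhere on $\|z\|<r_0$.

Normalize $\nu_f$ to have mass one, and rescale $(W,U)\sim\nu_f$ by a common factor so that $\operatorname{var}(U)=I_p$. Rescale $f$ correspondingly. Lemmas 1 and 2 give a doubly elliptical regression with $\psi(\|\cdot\|^2)=\hat f$. A spherical extension of $Z$ to $\mathbb R^N$ would have density $f$, which is impossible. ∎

## 5 Distance from Joint Ellipticity

We measure the failure of joint ellipticity by
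$$\delta=\sup_L\,\sup_{x\in\mathbb R}\big|P(L\le x)-P(Z_1\le x)\big|,$$
where $L$ runs over the linear combinations of $X-\mu$ and $\mu_Y-\mu$ with unit variance. Thus $\delta=0$ exactly when $(X,\mu_Y)$ is jointly elliptical. The definition does not require $Z$ to extend to a higher dimension.

**Theorem 4** *There is an absolute constant $C$ such that every doubly elliptical regression with $p\ge10$ satisfies*
$$\delta\le C\sqrt{\frac{1-\theta_d}{p}} .\tag{9}$$
*Conversely, let $1\le d<p$, let $\Gamma\ge0$ have rank $d$, and let $\Sigma-\Gamma>0$. There is a doubly elliptical regression with these $\Sigma$ and $\Gamma$, and with a lattice-valued response, for which $\delta\ge\frac15\sqrt{(1-\theta_d)/p}$.*

**Proof of Theorem 4:** The upper bound is proved in Appendix A.2. For the lower bound, take $N=p+d$ and rescale (2) to have identity covariance. Its bandwidth becomes $B=\sqrt{2(N+4)}$, so that $\sqrt{14}\le B\le\sqrt{7p}$. Lemmas 1 and 2 give a doubly elliptical regression with $W_d\in\ell_d\mathbb Z$, where $\ell_d=2\pi\sqrt{1-\theta_d}/B<2$.

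The variable $W_d$ has unit variance and no mass in $(0,\ell_d)$. By (5), $Z_1$ is symmetric and unimodal. Together with Chebyshev's inequality this gives
$$2\delta\ge P(0<Z_1<\ell_d)\ge\frac{\ell_d}2\,P(0<Z_1<2)\ge\frac{3\ell_d}{16}.$$
The claim follows because $3\pi/(16\sqrt7)>1/5$. ∎

Since $Z_1$ is continuous, no value of $Y$ has probability above $2\delta$. For large $p$, a discrete response must therefore be spread over many small classes.

## 6 Discussion

When $X$ and $X|Y$ are both elliptically contoured in the sense of (i)–(iii), the linear part of (1) carries the forward mean of $\mu_Y$ and the nonlinear part carries its forward variance. Whether the whole joint law is elliptical is a separate matter. For normal scale mixtures it is forced exactly under (7). In all cases with $p\ge10$, the discrepancy is at most of order $\sqrt{(1-\theta_d)/p}$, so it is small when the predictors are many or the signal is strong.

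We have not classified the laws of $X$ that violate (7) and do not extend to $\mathbb R^{p+d+1}$. Proposition 2 shows that for them even the existence of a doubly elliptical regression is not decided by extendability. The best constant in (9) also remains open.

## Appendix

### A.1 Proof of Lemma 3

We use the *Paley–Wiener construction* (Koosis 1988, Chapter IV.D): if $v$ is positive and nonincreasing on $[0,\infty)$ and $\int_1^\infty r^{-2}\log v(r)\,dr>-\infty$, there is an entire function $\phi\not\equiv0$ of exponential type with $|\phi(x)|\le v(|x|)$ on $\mathbb R$.

Put $v_0(r)=q(2r)(1+r)^{-N-1}$ and apply this with $v(r)=v_0(\sqrt N\,r)$. Average $\prod_{i\le N}|\phi(z_i)|^2$ over rotations and normalize. The result is a radial probability density $K$ with compactly supported Fourier transform and $K(z)\le Cv_0(\|z\|)$. Let $K_\epsilon(z)=\epsilon^{-N}K(z/\epsilon)$ for $0<\epsilon\le1$.

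Let $u\ge0$ be continuous, radial and supported in $\|z\|\le r_1$, where $r_1\ge1$. For $\|z\|\ge2r_1$,
$$(u*K_\epsilon)(z)\le C\|u\|_1\,\epsilon^{-N}v_0\big(\|z\|/(2\epsilon)\big)\le C'\epsilon\,q(\|z\|)\,\|z\|^{-N-1}.$$
For $\|z\|\le2r_1$, $u*K_\epsilon\to u$ uniformly and $q(\|z\|)\ge q(2r_1)>0$. Thus $u*K_\epsilon$ is nonnegative and band-limited, and
$$\sup_z\frac{|(u*K_\epsilon)(z)-u(z)|}{q(\|z\|)}\to0\qquad\text{as }\epsilon\to0.\tag{10}$$

Set $F_0=f$. Suppose $F_j$ is radial, integrable and lower semicontinuous, with $F_j(z)\ge4^{-j}q(\|z\|)$. By lower semicontinuity there is a function $u$ as above with $u\le F_j/2$ and $\int u\ge\frac13\int F_j$. By (10), for small $\epsilon$ the function $f^{(j+1)}=u*K_\epsilon$ is at most $\frac34F_j$.

Then $F_{j+1}=F_j-f^{(j+1)}\ge F_j/4$ satisfies the induction hypothesis, and $\int F_{j+1}\le\frac23\int F_j$. Hence $F_j$ decreases to zero almost everywhere. ∎

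### A.2 Proof of the Upper Bound in Theorem 4

Consider a combination $u^TW+\zeta^TU$. If $u=0$, Lemma 1 shows that there is no discrepancy. Otherwise rescale so that $\|u\|=1$, and put
$$a=\|\Omega^{-1/2}u\|^{-1},\qquad\lambda=1+a^2\ge(1-\theta_d)^{-1}.$$
Let $n=\lfloor(p-6)/4\rfloor\ge1$ and $k=4n+2$. Then $k+4\le p\le13n$. Define
$$S=\frac{a\,u^TW+U_1}{\sqrt\lambda},\qquad V=\frac{u^TW-aU_1}{\sqrt\lambda},\qquad G=(U_2,\dots,U_{k+1}).$$
Let $(S^\circ,V^\circ,G^\circ)$ be the first $k+2$ coordinates of $Z$. By (5), this vector and its marginals have radially nonincreasing densities.

Our combination has the law of $(aS+V)/\sqrt\lambda+\|\zeta\|G_1$. The same expression in the circled variables has the law of $\sqrt{1+\|\zeta\|^2}\,Z_1$. It therefore suffices to show that, for every measurable real function $y$,
$$D=\big|P\{aS+V\le y(G)\}-P\{aS^\circ+V^\circ\le y(G^\circ)\}\big|\le\frac C{\sqrt{p\lambda}} .$$

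**Step 1. Bounds for the spherical vector.** Put $\tau=V^\circ/\|G^\circ\|$. Functions of the direction of $Z$ have the same law as for a normal vector. Hence
$$E(\tau^{2n})=\prod_{j=1}^n\frac{2j-1}{2n+2j}\le2^{-n}.\tag{11}$$

Let $b(G^\circ)$ be the essential supremum of the conditional density of $V^\circ$ given $G^\circ$. Let $b'$ be that of $S^\circ$ given $(V^\circ,G^\circ)$. Both densities are symmetric and unimodal, so monotone convergence gives
$$E\{b(G^\circ)\|G^\circ\|\}=\lim_{\epsilon\downarrow0}\frac{P(|\tau|\le\epsilon)}{2\epsilon}\le\sqrt k,\tag{12}$$
$$E\{\tau^{2n}b'\|G^\circ\|\}=\lim_{\epsilon\downarrow0}\frac{E(\tau^{2n};|S^\circ|\le\epsilon\|G^\circ\|)}{2\epsilon}\le2^{-n}\sqrt k .\tag{13}$$
To obtain the inequalities, evaluate the limits for a normal vector. There $b=b'=(2\pi)^{-1/2}$, $E\|G^\circ\|\le\sqrt k$, and $\tau^{2n}$ is negatively correlated with $\|G^\circ\|$.

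Let $\varphi(x)=\min(1,x^{-2})$, whose integral is $4$, and put
$$J=E\left\{\tau^{2n}\,\varphi\!\left(\frac{aS^\circ-y(G^\circ)}{\|G^\circ\|}\right)\right\}.$$
By (11), $J\le2^{-n}$. Integrating first over $S^\circ$ and using (13) gives $J\le4\cdot2^{-n}\sqrt k/a$. Since $\lambda\le2\max(1,a^2)$,
$$J\le6\cdot2^{-n}\sqrt{k/\lambda}.\tag{14}$$

**Step 2. Conditional moments agree.** We have
$$sS+tV+\gamma^TG=\frac{as+t}{\sqrt\lambda}\,u^TW+\frac{s-at}{\sqrt\lambda}\,U_1+\gamma^TG .$$
By Lemma 1, the characteristic functions of $(S,V,G)$ and $(S^\circ,V^\circ,G^\circ)$ agree at $(s,t,\gamma)$ whenever $\|\gamma\|\ge r(s,t)$, where
$$r(s,t)^2=a^{-2}\{2ast+(1-a^2)t^2\}_+ .$$
Taking $t=0$ shows that $(S,G)$ and $(S^\circ,G^\circ)$ have the same law. Let $f_G$ be the density of $G$. Let $\chi_g(s,t)$ and $\chi_g^\circ(s,t)$ be the conditional characteristic functions of $(S,V)$ given $G=g$ and of $(S^\circ,V^\circ)$ given $G^\circ=g$.

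For fixed $(s,t)$, the function $g\mapsto f_G(g)\{\chi_g(s,t)-\chi_g^\circ(s,t)\}$ is integrable. Its Fourier transform is bounded by $2$ and vanishes outside the ball of radius $r(s,t)$. By Fourier inversion, the function is bounded almost everywhere by $C_k\,r(s,t)^k$. This is the elementary estimate behind the uncertainty principle of Donoho and Stark (1989). Apply it to rational $(s,t)$ and use continuity. For almost every $g$ with $f_G(g)>0$ and for every $s$, we obtain
$$\chi_g(s,t)-\chi_g^\circ(s,t)=O(|t|^{k/2})=O(|t|^{2n+1}),\qquad t\to0.\tag{15}$$

The quantity $E\{\sin^{2n}(tV)|G=g\}$ is a fixed linear combination of the values $\chi_g(0,2jt)$, $|j|\le n$. Divide by $t^{2n}$ and let $t\to0$. By (15), Fatou's lemma and (11),
$$E(V^{2n}|G=g)\le E\{(V^\circ)^{2n}|G^\circ=g\}<\infty$$
for almost every such $g$. So both characteristic functions are $2n$ times differentiable in $t$, and by (15) their derivatives at $t=0$ agree up to that order. Uniqueness of Fourier transforms in $s$ now gives
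$$E\{V^j\phi(S)|G=g\}=E\{(V^\circ)^j\phi(S^\circ)|G^\circ=g\},\qquad0\le j\le2n,\tag{16}$$
for every bounded measurable $\phi$. No moments of $X$ beyond the second have been used.

**Step 3. Away from the threshold.** Let $A=\{|aS-y(G)|\le\|G\|\}$, and define $A^\circ$ likewise. Outside $A$,
$$\big|1\{aS+V\le y(G)\}-1\{aS\le y(G)\}\big|\le\frac{V^{2n}}{(aS-y(G))^{2n}}\le\frac{V^{2n}}{\|G\|^{2n}}\,\varphi\!\left(\frac{aS-y(G)}{\|G\|}\right).$$
By (16), the right side has expectation $J$. The same bound holds for the circled variables, and $(S,G)$ has the law of $(S^\circ,G^\circ)$. So the complements of $A$ and $A^\circ$ contribute at most $2J$ to $D$.

**Step 4. Near the threshold.** We use *Esseen's inequality* (Feller 1971, Section XVI.3). If two finite measures $\nu,\nu^\circ$ on $\mathbb R$ have equal mass and $\nu^\circ$ has density at most $M$, then for every $T>0$ their distribution functions differ by at most
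$$\frac1\pi\int_{-T}^T\frac{|\hat\nu(t)-\hat\nu^\circ(t)|}{|t|}\,dt+\frac{24M}{\pi T}.$$

Apply it to
$$\nu(\cdot)=P(aS+V\in\cdot\,,A\mid G=g),\qquad\nu^\circ(\cdot)=P(aS^\circ+V^\circ\in\cdot\,,A^\circ\mid G^\circ=g).$$
The masses are equal. Given $G^\circ$, the variable $aS^\circ+V^\circ$ has the law of $\sqrt\lambda\,V^\circ$, so we may take $M=b(g)/\sqrt\lambda$.

Expand $e^{itV}$ to order $2n-1$. The polynomial terms of $\hat\nu$ and $\hat\nu^\circ$ agree, by (16) with $\phi(S)=1_Ae^{itaS}$. Bounding the two remainders, again by (16), gives
$$|\hat\nu(t)-\hat\nu^\circ(t)|\le\frac{2\,m(g)\,t^{2n}}{(2n)!},\qquad m(g)=E\{(V^\circ)^{2n}1_{A^\circ}\mid G^\circ=g\}.$$
Take $T=n/(2\|g\|)$. Since $(n/2)^{2n}\le(2n)!$, the two distribution functions differ by at most
$$\frac{m(g)}{\|g\|^{2n}}+\frac{16\,b(g)\|g\|}{n\sqrt\lambda}.$$
On averaging over $g$, the first term is at most $J$. By (12), the second is at most $16n^{-1}\sqrt{k/\lambda}$.

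Combining Steps 3 and 4 with (14),
$$D\le\Big(18\cdot2^{-n}+\frac{16}n\Big)\sqrt{\frac k\lambda}\le\frac C{\sqrt{p\lambda}},$$
because $k\le p\le13n$. Since $\lambda^{-1}\le1-\theta_d$, this proves (9). ∎
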